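# The distortion of the sliced 1-Wasserstein distance on point clouds and persistence diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sliced Wasserstein distance compares two point clouds by projecting them onto random lines and sorting. It is a standard substitute for the Wasserstein distance, and it defines a widely used kernel for persistence diagrams. For clouds of $n$ points, the known guarantee is that slicing loses a factor $O(n^2)$. We determine the correct exponent for the 1-Wasserstein distance. First, we show that the worst-case loss in $\mathbb R^d$ is $n^{1-1/d+o(1)}$ for every fixed $d\ge2$, with no assumption on the diameter or the separation of the points. Second, we prove a bound $O(n\log^2n)$ that holds in all dimensions, and whose exponent is also optimal. Finally, we deduce that the sliced distance between persistence diagrams with at most $n$ points has distortion $n^{1/2+o(1)}$, and we find the optimal exponent for sorting-based embeddings of multisets into $\ell_1$. The main tool is a partition of unity made of complex-valued ridge functions, whose average over directions can be computed by the Poisson formula.

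## 1. Introduction

The sliced Wasserstein distance [16] is the average, over all directions, of the transport cost between one-dimensional projections of two measures. For two clouds of $n$ points, each projected problem is solved by sorting, whereas the Wasserstein distance itself requires an optimal matching.

In machine learning, slicing supplies kernels and features for unordered data. Carrière, Cuturi and Oudot [6] used the sliced 1-Wasserstein distance in the plane to build a positive definite kernel on persistence diagrams. To show that this kernel distinguishes diagrams, they proved that slicing distorts the diagram distance by a factor $O(n^2)$. Balan, Haghani and Singh [2] proposed sorted projections as permutation-invariant features. Dym, Wellershoff, Tsoukanis, Levy and Balan [8] showed that, for the quadratic cost, these features achieve distortion $O(n^2)$ in every dimension and cannot do better than order $\sqrt n$. For the 1-Wasserstein distance between arbitrary $n$-point clouds, the quadratic bound is the best we know of.

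A separate line of work, beginning with Bonnotte [3], compares the two distances on all probability measures in a ball. There the comparison is of Hölder type. Carlier, Figalli, Mérigot and Wang [5] obtained the sharp exponent $1/d$ for the 1-Wasserstein distance, and further sharp exponents appear in [13, 17]. Park and Slepčev [15] compare the distances in a small neighborhood of a discrete measure. Give each point unit mass, and write $W$ and $SW$ for the two distances. For clouds in a ball of radius $R$, the inequality of [5] reads
$$W\le C_d\,(nR)^{1-1/d}\,SW^{1/d}.$$
This does not bound $W/SW$ in terms of $n$, because $R/SW$ can be arbitrarily large.

How much can slicing lose on $n$ points? Theorem 4.1 shows that the largest value $\kappa_d(n)$ of $W/SW$ satisfies
$$c_d\,\frac{n^{1-1/d}}{(\log n)^{d+1}}\ \le\ \kappa_d(n)\ \le\ n^{1-1/d}\exp\big(C_d\sqrt{\log n\,\log\log n}\big).$$
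In the plane, the lower bound holds without the logarithm. Theorem 5.1 gives $\kappa_d(n)=O(n\log^2n)$ with an absolute constant. Corollary 6.1 replaces the exponent $2$ of [6] by the optimal exponent $1/2$, and Corollary 6.2 transfers the results to finitely many projections.

Most of the work lies in the upper bound for fixed $d$. By duality, we must approximate a Lipschitz function on the data by an average of ridge functions $x\mapsto g(\theta\cdot x)$ of moderate slope. Where the data are dense, Radon inversion does this. Where they are sparse, it is natural to assign a thin slab to each point in each direction. However, many points may lie near one hyperplane, and then the slopes of their slabs add up. Truncating the sum controls the slope but creates a rough error term.

We instead order the slabs and damp each one by holomorphic factors attached to its predecessors. The damping bounds the slope for every configuration. Holomorphy turns the average over real directions into an evaluation at a complex direction, where Cauchy's estimate controls the error. Ordered holomorphic damping goes back to the interpolation formula of Jones [9]. The estimate we prove for the resulting weights resembles the one defining the gentle partitions of unity of Lee and Naor [10].

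## 2. Optimal transport background

### 2.1. The two distances

An $n$-point cloud is a multiset of $n$ points in $\mathbb R^d$. For clouds $X=\{x_1,\dots,x_n\}$ and $Y=\{x'_1,\dots,x'_n\}$, put
$$D=\sum_j\delta_{x_j}-\sum_j\delta_{x'_j},\qquad \langle D,f\rangle=\int f\,dD.$$
Let $P$ be the set of points occurring in $X$ or $Y$, so that $|P|\le2n$. By Kantorovich–Rubinstein duality,
$$W:=\min_{\pi\in S_n}\sum_j|x_j-x'_{\pi(j)}|=\max\{\langle D,f\rangle:\operatorname{Lip}(f)\le1\}.$$

For $\theta\in\mathbb R^d$, let $W_\theta$ be the same distance between the projections $\theta\cdot X$ and $\theta\cdot Y$. Then
$$W_\theta=\int_{\mathbb R}|F_\theta(t)|\,dt,\qquad F_\theta(t):=D\{x:\theta\cdot x\le t\}.$$
We have $W_{c\theta}=|c|W_\theta$ and $W_\theta\le|\theta|W$. Every Lipschitz function $g:\mathbb R\to\mathbb C$ satisfies
$$\Big|\int g(\theta\cdot x)\,dD(x)\Big|\le\operatorname{Lip}(g)\,W_\theta.\tag{1}$$

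Let $\sigma$ be the uniform probability measure on the unit sphere, and let $\gamma_d=\int|\theta_1|\,d\sigma(\theta)$. Define
$$SW=\frac1{\gamma_d}\int W_\theta\,d\sigma(\theta),\qquad \kappa_d(n)=\sup_{X\ne Y}\frac{W}{SW}.$$
With this normalization $SW\le W$, with equality when the clouds differ in one point. Hence $\kappa_d(n)$ is the bi-Lipschitz distortion of slicing. Both distances depend only on $D$, so adding common points to $X$ and $Y$ shows that $\kappa_d(n)$ is nondecreasing in $n$.

We assume $d\ge2$ throughout. Except in Section 5, the letters $c$ and $C$ denote positive constants that depend only on $d$.

### 2.2. Truncated transport

For $r>0$, define
$$\omega(r)=\max\{\langle D,f\rangle:\ f:P\to[-r,r],\ \operatorname{Lip}(f)\le1\}.$$
By duality, $\omega(r)$ is the optimal matching cost for the metric $\min\{|x-x'|,2r\}$. Therefore
$$\omega(r)\le2nr,\qquad \omega(W/2)=W.\tag{2}$$
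For the equality, observe that a matching either has an edge of length at least $W$ or is unaffected by the truncation. We will also use that $|\langle D,f\rangle|\le L\,\omega(r)$ whenever $f$ is $L$-Lipschitz and $|f|\le Lr$.

### 2.3. Radon inversion

Smoothing followed by Fourier inversion is the usual route to Hölder comparisons; see [3]. We need a version that depends on the sections of the support and not on its diameter.

**Lemma 2.1.** *Let $h:\mathbb R^d\to\mathbb R$ be 1-Lipschitz with compact support. Suppose that the support meets every hyperplane in a set of $(d-1)$-dimensional volume at most $s$. Then, for all $\delta>0$,*
$$|\langle D,h\rangle|\le C\big(s\,\delta^{1-d}\,SW+\omega(\delta)\big).$$

*Proof.* Let $h_\delta$ be the convolution of $h$ with the $N(0,\delta^2I)$ density. The function $h-h_\delta$ is 2-Lipschitz and bounded by $\sqrt d\,\delta$, so it contributes at most $C\omega(\delta)$.

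For a unit vector $\theta$, let $R_\theta h(t)$ be the integral of $h$ over $\{\theta\cdot x=t\}$. The difference $|R_\theta h(t)-R_\theta h(t')|$ is at most the integral of $|\nabla h|$ over the slab between the two hyperplanes. Thus $R_\theta h$ is $s$-Lipschitz. Fourier inversion in polar coordinates gives
$$h_\delta(x)=c\int(R_\theta h*K_\delta)(\theta\cdot x)\,d\sigma(\theta),\qquad K_\delta(t)=\int_{\mathbb R}|\xi|^{d-1}e^{-\delta^2\xi^2/2}e^{i\xi t}\,d\xi.$$
Since $|\xi|^{d-1}e^{-\xi^2/2}$ belongs to the Sobolev space $H^1(\mathbb R)$, the function $K_1$ is integrable. By scaling, $\|K_\delta\|_1=C\delta^{1-d}$. So $R_\theta h*K_\delta$ has Lipschitz constant at most $Cs\delta^{1-d}$, and (1) finishes the proof. $\square$

## 3. Ridge approximation on a finite set

In this section and the next, $n\ge2$ and
$$\ell=\lceil10\log n\rceil,\qquad \alpha=1-1/\ell,\qquad k=2\ell+1.$$
The following proposition splits a test function into three parts. The first is controlled by $SW$. The second is Lipschitz, and is small wherever a potential $V$ is small. The third is negligible.

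**Proposition 3.1.** *Let $r,\eta>0$, and let $f:P\to[-r,r]$ be 1-Lipschitz. There are finitely many points $y_j$ and radii $\rho_j>0$ with $\sum_j\rho_j^\alpha\le2n\eta^\alpha$, and a decomposition $f=f_1+f_2+f_3$ on $P$, with the following properties. For $L=C\ell^6$ and*
$$V(x)=\sum_j\Big(\frac{\rho_j}{r+|x-y_j|}\Big)^\alpha,$$

*(a) $|\langle D,f_1\rangle|\le L\,(r/\eta)\,SW$;*

*(b) $f_2$ is $L$-Lipschitz, and $|f_2|\le Lr\,(\min\{1,V\}+n^{-9})$;*

*(c) $|f_3|\le Lr\,n^{-9}$.*

The damping factors are built from two functions on the closed upper half-plane, defined with the principal branch:
$$a(s)=(1-is)^{-\alpha},\qquad b(s)=(1-a(s))^k.$$

**Lemma 3.2.** *For $\operatorname{Im}s\ge0$, we have $|a(s)|\le\min\{1,|s|^{-\alpha}\}$ and $|b(s)|\le|s|^k$. Moreover,*
$$|b|\le e^{-|a|},\qquad |b'|\le k|a|e^{-|a|},\qquad |1-b|\le k|a|.$$

*Proof.* The first bound follows from $|1-is|^2\ge1+|s|^2$. We also have $|a'|\le|a|\le1$ and $a(0)=1$. Hence $|1-a(s)|\le|s|$, which gives the second bound.

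Write $(1-is)^{-1}=\varrho e^{i\psi}$ with $|\psi|<\pi/2$. Since $\operatorname{Re}(1-is)\ge1$, we have $\varrho\le\cos\psi$. Concavity of $\log\cos$ gives $|a|\le(\cos\psi)^\alpha\le\cos(\alpha\psi)$. Also, $\cos(\alpha\psi)\ge\sin(\pi/(2\ell))\ge1/\ell$. Therefore
$$|1-a|^2=1-2|a|\cos(\alpha\psi)+|a|^2\le1-|a|/\ell,$$
and so $|1-a|^{2\ell}\le e^{-|a|}$. The remaining bounds follow from this inequality and the identities $b'=-k(1-a)^{2\ell}a'$ and $1-b=a\sum_{m=0}^{k-1}(1-a)^m$. $\square$

*Proof of Proposition 3.1.*

**Step 1: a cover with bounded potential.** Consider covers of $P$ by closed balls $B(y_j,\rho_j)$ with $y_j\in P$ and $\rho_j\ge\eta$. Choose one that minimizes $\sum_j\rho_j^\alpha$. A minimizer exists because each radius can be taken to be $\eta$ or a distance between points of $P$. Comparison with the cover by balls of radius $\eta$ gives $\sum_j\rho_j^\alpha\le2n\eta^\alpha$. In particular, there are at most $2n$ balls.

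For $x\in P$ and $R\ge\eta$, the balls contained in $B(x,R)$ could be replaced by $B(x,R)$. Minimality therefore gives
$$\sum_{j:\ \rho_j+|x-y_j|\le R}\rho_j^\alpha\le\min\{R^\alpha,\,2n\eta^\alpha\}.$$
Summing over the dyadic scales $R=2^m\eta$, we obtain
$$\sum_j\Big(\frac{\rho_j}{\rho_j+|x-y_j|}\Big)^\alpha\le2\sum_{m\ge0}\min\{1,\,2n\,2^{-m\alpha}\}\le C\ell.$$
Put $\eta_j=10\ell^2\rho_j$ and $p_j(x)=\min\{1,(\eta_j/|x-y_j|)^\alpha\}$. Then
$$\sum_jp_j(x)\le C\ell^3\qquad(x\in P).\tag{3}$$

**Step 2: the ridge functions.** Let $u$ and $v$ be uniform in the unit ball of $\mathbb R^d$, and let $\tau$ be a standard Cauchy variable, all independent. Set
$$\theta=u+\tau v,\qquad c_j=v\cdot y_j-\rho_j,\qquad t_j=u\cdot y_j+\tau c_j.$$
Order the balls by increasing $c_j$, breaking ties by index, and denote this order by $\prec$. It does not depend on $\tau$. With $b_j(s)=b(s/\eta_j)$, define for real $t$
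$$\varphi_j(t)=\big(1-b_j(t-t_j)\big)\pr\mathopen{}\prod_{m\prec j}b_m(t-t_m).$$

Let $q(z)=\exp(1-\sqrt{-iz})$. This function is holomorphic in the upper half-plane and continuous on its closure. It satisfies $q(i)=1$ and $|q(z)|\le\exp(1-\sqrt{|z|/2})$. Define
$$f_1(x)=\operatorname{Re}\,\mathbb E\Big[q(\tau)\sum_jf(y_j)\,\varphi_j(\theta\cdot x)\Big].$$

To prove (a), fix $u,v,\tau$ and $t$. Put $\mu_j=|a((t-t_j)/\eta_j)|\le1$ and $M_j=\sum_{m\prec j}\mu_m$. Lemma 3.2 and the product rule give
$$\sum_j|\varphi_j'(t)|\le\frac{k^2}\eta\sum_j\mu_j(1+M_j)e^{-M_j}\le\frac{ek^2}{\eta}\int_0^\infty(1+s)e^{-s}\,ds\le\frac{6k^2}\eta.$$
The middle inequality compares each term with the integral over $[M_j,M_j+\mu_j]$. Given $\tau$, the law of $\theta$ is rotation invariant, so $\mathbb E[W_\theta\mid\tau]\le(1+|\tau|)SW$. Since $|q(\tau)|(1+|\tau|)$ is bounded, (1) yields $|\langle D,f_1\rangle|\le C\ell^2(r/\eta)SW$.

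**Step 3: passing to a complex direction.** Put $\zeta\cdot x=u\cdot x+i\,v\cdot x$ and $z_j=u\cdot y_j+ic_j$. Define
$$\Phi_j(z)=\begin{cases}\big(1-b_j(z-z_j)\big)\prod_{m\prec j}b_m(z-z_m),&\operatorname{Im}z\ge c_j,\\ 0,&\operatorname{Im}z<c_j.\end{cases}$$
This is well defined because $c_m\le c_j$ for $m\prec j$. We claim that
$$\big|\mathbb E[q(\tau)\varphi_j(\theta\cdot x)\mid u,v]-\Phi_j(\zeta\cdot x)\big|\le2e^{1-\ell}\qquad(x\in P).\tag{4}$$
Note that
$$\theta\cdot x-t_m=u\cdot(x-y_m)+\tau\,(v\cdot x-c_m).\tag{5}$$

Suppose first that $v\cdot x\ge c_j$. The coefficient of $\tau$ in (5) is then nonnegative for every $m\preceq j$. Hence $q(\tau)\varphi_j(\theta\cdot x)$ extends to a bounded holomorphic function of $\tau$ in the upper half-plane, continuous up to the boundary. By the Poisson formula, its Cauchy average equals its value at $\tau=i$, which is $\Phi_j(\zeta\cdot x)$.

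For the other case, choose a ball $B(y_m,\rho_m)$ containing $x$. By (5), $|\theta\cdot x-t_m|\le(1+2|\tau|)\rho_m$. For $|\tau|\le2\ell^2$ this is at most $\eta_m/2$, so $|b_m(\theta\cdot x-t_m)|\le2^{-k}\le e^{-\ell}$. For $|\tau|>2\ell^2$ we have $|q(\tau)|\le e^{1-\ell}$. Thus, for all real $\tau$,
$$|q(\tau)\,b_m(\theta\cdot x-t_m)|\le e^{1-\ell}.\tag{6}$$
Also $c_m\le v\cdot x$. If $v\cdot x<c_j$, it follows that $m\prec j$, and (6) gives $|q(\tau)\varphi_j(\theta\cdot x)|\le2e^{1-\ell}$. This proves (4).

Define $T_j(x)=\mathbb E\,\Phi_j(\zeta\cdot x)$. The sum $\sum_j\varphi_j(t)$ telescopes to $1-\prod_mb_m(t-t_m)$, and $\mathbb Eq(\tau)=q(i)=1$. From (4), (6) and $e^{-\ell}\le n^{-10}$, we get $|1-\sum_jT_j(x)|\le Cn^{-9}$ on $P$. Consequently, for all $x,x'\in P$,
$$\Big|f_1(x')-f(x)-\operatorname{Re}\sum_j\big(f(y_j)-f(x)\big)T_j(x')\Big|\le Cr\,n^{-9}.\tag{7}$$

**Step 4: size and regularity of the weights.** For $w\ne0$, the variable $u\cdot w$ has density at most $C/|w|$ on an interval of length $2|w|$. Hence, for every real $t$,
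$$\mathbb E|u\cdot w+t|^{-\alpha}\le C\ell\,|w|^{-\alpha},\tag{8}$$
and the same holds for $v$. Let
$$\xi_j(x)=\min\big\{1,\ (\eta_j/|u\cdot(x-y_j)|)^\alpha\big\}.$$
Lemma 3.2 gives $|\Phi_j(z)|\le k\min\{1,(\eta_j/|z-z_j|)^\alpha\}$. In particular, $|\Phi_j(\zeta\cdot x)|\le k\xi_j(x)$. By (8), $\mathbb E\xi_j(x)\le C\ell p_j(x)$, and therefore
$$|T_j(x)|\le C\ell^2p_j(x).\tag{9}$$

Now let $\delta=|x-x'|$ and $H=|v\cdot(x-y_j)+\rho_j|$. Thus $H$ is the distance from $\zeta\cdot x$ to the line $\operatorname{Im}z=c_j$. We claim that
$$|\Phi_j(\zeta\cdot x)-\Phi_j(\zeta\cdot x')|\le Ck\big(\xi_j(x)+\xi_j(x')\big)\min\{1,\delta/H\}.\tag{10}$$
For $\delta\ge H/8$, this follows from the bound on $|\Phi_j|$. Otherwise, consider the disc of radius $H/2$ centered at $\zeta\cdot x$. It lies on one side of the line, so $\Phi_j$ is holomorphic on it. Its points satisfy $|z-z_j|\ge|\zeta\cdot x-z_j|/2$, so $|\Phi_j|\le2k\xi_j(x)$ there. Since $|\zeta\cdot x-\zeta\cdot x'|\le2\delta<H/4$, Cauchy's estimate gives (10).

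The variables $\xi_j$ depend only on $u$, and $H$ depends only on $v$. Using their independence, the inequality $\min\{1,\delta/H\}\le(\delta/H)^\alpha$, and (8), we obtain for $x\ne y_j$
$$|T_j(x)-T_j(x')|\le C\ell^3\big(p_j(x)+p_j(x')\big)\Big(\frac{\delta}{|x-y_j|}\Big)^\alpha.\tag{11}$$

**Step 5: the remainder.** Let $g=f-f_1$. We have $|f(y_j)-f(x)|\le\min\{|x-y_j|,2r\}$. Treating the cases $|x-y_j|\le r$ and $|x-y_j|>r$ separately shows that
$$\min\{|x-y_j|,2r\}\,p_j(x)\le C\ell^2r\Big(\frac{\rho_j}{r+|x-y_j|}\Big)^\alpha.$$
Apply (7) with $x'=x$ and use (9). Bounding the resulting sum either by the last display or by (3) gives
$$|g(x)|\le C\ell^5r\,\big(\min\{1,V(x)\}+n^{-9}\big).\tag{12}$$

Next, subtract the instances of (7) for the pairs $(x,x)$ and $(x,x')$. Terms with $y_j=x$ vanish. For the others, use (11) and $|f(y_j)-f(x)|\le|x-y_j|^\alpha(2r)^{1-\alpha}$. By (3),
$$|f_1(x)-f_1(x')|\le C\ell^6\delta^\alpha r^{1-\alpha}+Cr\,n^{-9}.$$
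If $\delta\ge re^{-\ell}$, then $\delta^\alpha r^{1-\alpha}\le e\delta$. Otherwise $\delta^\alpha r^{1-\alpha}\le re^{1-\ell}$. Hence, for $L_0=C\ell^6$,
$$|g(x)-g(x')|\le L_0\big(|x-x'|+r\,n^{-9}\big)\qquad(x,x'\in P).$$

Finally, set $f_2(x)=\min_{x'\in P}\{g(x')+L_0|x-x'|\}$ and $f_3=g-f_2$. Then $f_2$ is $L_0$-Lipschitz and $0\le f_3\le L_0r\,n^{-9}$. Together with (12), this proves (b) and (c). $\square$

## 4. The distortion in fixed dimension

**Theorem 4.1.** *For every $d\ge2$ and $n\ge3$,*
$$c\,\frac{n^{1-1/d}}{(\log n)^{d+1}}\le\kappa_d(n)\le n^{1-1/d}\exp\big(C\sqrt{\log n\,\log\log n}\big).$$
*In addition, $\kappa_2(n)\ge c\sqrt n$.*

### 4.1. The upper bound

Decreasing $\eta$ in Proposition 3.1 makes the ridge part steeper. It also shrinks the region where $V$ is large, which is the region left for Lemma 2.1. Balancing these two costs produces the exponent $1-1/d$.

**Proposition 4.2.** *There is $B=C\ell^{d+5}\ge2$ such that, for all $r>0$ and $2\le A\le n$,*
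$$\omega(r)\le B\big(A^2n^{1-1/d}\,SW+\omega(r/A)+r\,n^{-8}\big).$$

*Proof.* Let $f$ attain $\omega(r)$, and apply Proposition 3.1 with $\eta=rA^{-2}n^{1/d-1}$. Then
$$|\langle D,f_1\rangle|\le LA^2n^{1-1/d}SW,\qquad |\langle D,f_3\rangle|\le2Lr\,n^{-8}.$$
Let $\bar f_2$ be $f_2$ clipped to $[-2Lr/A,\,2Lr/A]$, and let $h=f_2-\bar f_2$. Both functions are $L$-Lipschitz, and $|\langle D,\bar f_2\rangle|\le2L\omega(r/A)$. Since $n^{-9}\le1/A$, part (b) shows that $|h|\le Lr$, and that $h(p)\ne0$ only if $V(p)>1/A$.

Extend $h$ from $P$ to $\mathbb R^d$ by the formula
$$h(x)=\max_{p\in P}\big(h(p)-L|x-p|\big)_+-\max_{p\in P}\big(-h(p)-L|x-p|\big)_+.$$
The extension is $2L$-Lipschitz. Each point of its support is within distance $r$ of some $p$ with $V(p)>1/A$. Moving by at most $r$ changes $V$ by at most a factor of two. Thus $V\ge1/(2A)$ on the support of $h$.

Let $E$ be the intersection of this support with a hyperplane, and let $|E|$ be its $(d-1)$-dimensional volume. Among subsets of the hyperplane of volume $|E|$, the integral of $|x-y|^{-\alpha}$ is largest for a ball centered at the projection of $y$. Since $d-1-\alpha\ge1/\ell$, it follows that
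$$\frac{|E|}{2A}\le\sum_j\rho_j^\alpha\int_E|x-y_j|^{-\alpha}\,dx\le C\ell\,n\eta^\alpha\,|E|^{1-\alpha/(d-1)}.$$
Therefore
$$|E|\le(C\ell An)^{(d-1)/\alpha}\,\eta^{d-1}\le C(\ell An\eta)^{d-1}.$$
The last step uses $1/\alpha=1+1/(\ell-1)$ and $A\le n$.

Apply Lemma 2.1 to $h/(2L)$ with $\delta=r/A$. Since $An\eta/\delta=n^{1/d}$, we get
$$|\langle D,h\rangle|\le CL\big(\ell^{d-1}n^{1-1/d}SW+\omega(r/A)\big).$$
Adding the contributions of $f_1$, $\bar f_2$, $h$ and $f_3$ proves the claim. $\square$

*Proof of the upper bound in Theorem 4.1.* By monotonicity of $\kappa_d$, we may assume that $n$ is large in terms of $d$. Take
$$J=\Big\lceil\sqrt{\log n/\log\log n}\,\Big\rceil,\qquad A=B\,(4n)^{1/J}.$$
Then $B\le A\le n$. Apply Proposition 4.2 successively at the scales $r_m=W/(2A^m)$, for $m=0,\dots,J-1$. By (2),
$$W\le JB^JA^2n^{1-1/d}SW+JB\,n^{-8}W+n(B/A)^JW.$$
The last term equals $W/4$, and the middle term is at most $W/4$ for large $n$. Hence $W\le2JB^JA^2n^{1-1/d}SW$. Finally,
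$$\log(2JB^JA^2)\le C\Big(J\log\log n+\frac{\log n}J\Big)\le C\sqrt{\log n\,\log\log n}.\qquad\square$$

### 4.2. The lower bounds

Since $\kappa_d$ is nondecreasing and at least one, it suffices to treat the values of $n$ that occur in the two constructions below. The first uses a classical Fourier argument for the average lattice point discrepancy of polyhedra; compare [4].

*Proof of the lower bound for general $d$.* Let $m$ be even and $n=m^d/2$. Let $X$ and $Y$ consist of the points of $\{1,\dots,m\}^d$ with even and odd coordinate sum, respectively. Then $W=n$.

Take $\theta$ uniform in $[-1,1]^d$. This cube contains the unit ball, so $SW\le C\,\mathbb EW_\theta$. The Fourier transform of $F_\theta$ satisfies
$$|\widehat F_\theta(\xi)|\le\frac1{|\xi|}\prod_{j=1}^dK(\xi\theta_j),\qquad K(s)=\min\Big\{m,\frac1{|\cos(s/2)|}\Big\}.$$
We also have $|\widehat F_\theta|\le W_\theta\le n$, by matching points along the first axis.

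For $\xi\ne0$, the density of $\xi\theta_j$ is even and nonincreasing on $[0,\infty)$. At a point $t$ with $|t|\ge\pi/2$, it is at most its average over the adjacent interval of length $\pi/2$ toward the origin. Summing over translates shows that the density of $\xi\theta_j$ modulo $2\pi$ is at most $2/\pi$ on $[\pi/2,3\pi/2]$. Outside this interval modulo $2\pi$, we have $K\le\sqrt2$. Thus $\mathbb EK(\xi\theta_j)\le C\log m$, uniformly in $\xi$.

Let $\widetilde F_\theta$ be the convolution of $F_\theta$ with the $N(0,n^{-2})$ density. Since $F_\theta$ has total variation at most $2n$, we have $\|F_\theta-\widetilde F_\theta\|_1\le2$. Fourier inversion and independence of the $\theta_j$ give
$$\mathbb E\|\widetilde F_\theta\|_\infty\le C+C(\log m)^d\int_{1/n}^\infty e^{-\xi^2/(2n^2)}\frac{d\xi}\xi\le C(\log n)^{d+1}.$$
As $F_\theta$ vanishes outside an interval of length $dm$, we conclude that $SW\le Cm(\log n)^{d+1}$. $\square$

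*Proof of the planar lower bound.* Let $n=4m$ and $R=\sqrt m$. Let $G$ be the distribution function of the density $(R-|t|)_+/R^2$, and put $s_j=G^{-1}((j-\tfrac12)/m)$ for $1\le j\le m$. Let $X$ and $Y$ be the positive and negative parts of
$$D=\Big(\sum_{j=1}^m\delta_{s_j}\Big)\otimes(\delta_0-3\delta_1+3\delta_2-\delta_3).\tag{13}$$
Each has $n$ points, and $n\le W\le3n$.

The function $N(t)=\#\{j:s_j\le t\}$ differs from $mG(t)$ by at most $1/2$, and only on $[-R,R]$. For a unit vector $\theta$ with $\theta_1>0$, the function $F_\theta$ is the third difference of $N(\cdot/\theta_1)$ with step $\theta_2$. The third distributional derivative of $mG(\cdot/\theta_1)$ is a measure of total variation $4/\theta_1^2$. A third difference with step at most one has $L^1$ norm at most this total variation. Hence
$$W_\theta\le8R+\min\{4/\theta_1^2,\ 3n\}.$$
Integrating over the circle, and using $W_{-\theta}=W_\theta$, gives $SW\le C\sqrt n$. $\square$

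## 5. A bound for all dimensions

The constants in Theorem 4.1 depend on $d$. We now give a bound without this dependence.

**Theorem 5.1.** *There is an absolute constant $C$ such that $\kappa_d(n)\le Cn\log^2n$ for all $d,n\ge2$. Consequently, $\sup_d\kappa_d(n)=n^{1+o(1)}$.*

The proof builds a matching from nested random partitions, as in tree embeddings of the earth mover's distance [7]. It compares the cost with the $L^2$ half-space discrepancy, studied by Alexander [1].

Let $\Lambda=\gamma_d^{-1}\,d\sigma(\theta)\,dt$, viewed as a measure on hyperplanes. The hyperplanes separating $x$ from $y$ have measure $|x-y|$. We use the STIT process of Nagel and Weiss [12] with this measure. It is a family $(\Pi_\lambda)_{\lambda>0}$ of random partitions that become finer as $\lambda$ grows. Its partition kernel is the exponential kernel [14, Theorem 4.1 and its proof]:
$$\mathbb P(x\text{ and }y\text{ share a cell of }\Pi_\lambda)=e^{-\lambda|x-y|}.\tag{14}$$

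*Proof of Theorem 5.1.* Assume $X\neq Y$, and let $\mathcal E=\int F_\theta(t)^2\,d\Lambda>0$. Since $|F_\theta|\le n$, we have $\mathcal E\le n\,SW$. Since $D$ has total mass zero, expanding the square gives
$$2\mathcal E=-\iint|x-y|\,dD(x)\,dD(y).$$

Put $Q_\lambda=\sum_{Z\in\Pi_\lambda}D(Z)^2$. By (14), $\mathbb EQ_\lambda=\iint e^{-\lambda|x-y|}\,dD\,dD$. Recall the identities, valid for $t\ge0$,
$$e^{-\lambda t}=\frac\lambda{2\sqrt\pi}\int_0^\infty e^{-st^2}e^{-\lambda^2/(4s)}\frac{ds}{s^{3/2}},\qquad t=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-st^2})\frac{ds}{s^{3/2}}.$$
The Gaussian kernel is positive definite and $e^{-\lambda^2/(4s)}\le1$. Comparing the two identities therefore gives $\mathbb EQ_\lambda\le2\lambda\mathcal E$.

Let $J=\lceil\log_2n\rceil$ and $M=\log(8n^2(J+1))$, and set $\lambda_j=2^j/(8\mathcal E)$ for $0\le j\le J$. Each of the following events fails with probability at most $1/4$:

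- For every $j$, any two points of $P$ sharing a cell of $\Pi_{\lambda_j}$ are within distance $M/\lambda_j$. This follows from (14) and a union bound.
- $Q_{\lambda_0}=0$. This follows from Markov's inequality, since $Q_{\lambda_0}$ is an integer.
- $\sum_{j=1}^JQ_{\lambda_j}/\lambda_j\le8J\mathcal E$. This also follows from Markov's inequality.

Fix partitions for which all three events hold. Match as many pairs as possible within the cells of $\Pi_{\lambda_J}$, then match the remaining points within the cells of $\Pi_{\lambda_{J-1}}$, and so on. After level $j$, the number of unmatched points is $\sum_Z|D(Z)|\le Q_{\lambda_j}$, because each $D(Z)$ is an integer. None remain after level $0$. Therefore
$$W\le\frac{nM}{\lambda_J}+\sum_{j=1}^J\frac{Q_{\lambda_j}}2\cdot\frac M{\lambda_{j-1}}\le8M(J+1)\,\mathcal E\le Cn\log^2n\cdot SW.$$
The last assertion of the theorem follows by applying the lower bound of Theorem 4.1 with arbitrarily large fixed $d$. $\square$

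## 6. Persistence diagrams and sorting embeddings

### 6.1. Persistence diagrams

A persistence diagram is a finite multiset of points above the diagonal in $\mathbb R^2$. The distance $d_1(U,U')$ is the least cost of a partial matching, in which matched pairs pay their distance and unmatched points pay their distance to the diagonal. We use the Euclidean norm; any other norm changes only the constants.

Let $\pi$ be the orthogonal projection onto the diagonal. Up to normalization, the sliced distance of [6] is
$$SW_{\rm dg}(U,U')=SW\big(U\cup\pi U',\ U'\cup\pi U\big),$$
where unions count multiplicity. The associated kernel is $\exp(-\lambda\,SW_{\rm dg})$.

**Corollary 6.1.** *For $n\ge4$, all diagrams with at most $n$ points satisfy*
$$\frac{d_1(U,U')}{\sqrt n\,\exp(C\sqrt{\log n\,\log\log n})}\le SW_{\rm dg}(U,U')\le2\,d_1(U,U').$$
*Some pair of distinct diagrams with at most $n$ points satisfies $SW_{\rm dg}\le Cn^{-1/2}d_1$. Thus the distortion of $SW_{\rm dg}$ is $n^{1/2+o(1)}$.*

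*Proof.* Let $W$ be the Wasserstein distance between the two augmented clouds, each of which has at most $2n$ points. A bijection between them induces a partial matching of $U$ and $U'$ of no greater cost, so $d_1\le W$. Conversely, extend a partial matching by pairing the projections of each matched pair, and by pairing each unmatched point with its own projection. This gives $W\le2d_1$. The two inequalities now follow from Theorem 4.1 and $SW\le W$.

For the example, move the clouds in (13) rigidly so that their four rows are parallel to the diagonal and lie above it. Take these as $U$ and $U'$. Then $\pi U=\pi U'$, so the added points cancel in $D$. Hence $SW_{\rm dg}\le C\sqrt n$, while $d_1\ge W/2\ge cn$. Finally, a one-point diagram and the empty diagram satisfy $SW_{\rm dg}=d_1$. $\square$

### 6.2. Finitely many projections

For unit vectors $\theta_1,\dots,\theta_N$, let $\beta(X)\in\mathbb R^{nN}$ be the concatenation of the sorted lists $\theta_j\cdot X$. This is the embedding of [2]. It satisfies $\|\beta(X)-\beta(Y)\|_1=\sum_jW_{\theta_j}$.

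**Corollary 6.2.** *Let $n\ge3$. For every choice of directions, $\beta$ has distortion at least $\kappa_d(n)$ as a map from $n$-point clouds with the metric $W$ into $\ell_1$. If the directions are independent and uniform, and $N\ge C\kappa_d(n)\,n\log^2n$, then the distortion is at most $C\kappa_d(n)$ with probability at least $1-1/n$.*

*Proof.* Averaging $\|\beta(X)-\beta(Y)\|_1$ over simultaneous rotations of $X$ and $Y$ gives $N\gamma_d\,SW$. Applied to clouds differing in one point, this shows that the upper Lipschitz constant is at least $N\gamma_d$. Applied to nearly extremal pairs, it shows that the lower Lipschitz constant is at most $N\gamma_d/\kappa_d(n)$.

For the second claim, consider the functions $\theta\mapsto W_\theta$ on the sphere, indexed by pairs $(X,Y)$ with $W=1$. They take values in $[0,1]$ and have mean at least $\nu=\gamma_d/\kappa_d(n)$.

To bound the pseudo-dimension of this class, fix $p\ge m:=2nd$ directions and thresholds. The signs of at most $2n^2p$ linear forms in $(X,Y)\in\mathbb R^m$ determine the order of all projected points in these directions. Given these signs, each of the $p$ distances is linear in $(X,Y)$. Any $K\ge m$ affine functions on $\mathbb R^m$ have at most $(CK/m)^m$ sign patterns. Shattering therefore requires
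$$2^p\le(Cn^2p/m)^m(Cp/m)^m,$$
which gives $p\le Cn\log n$.

We use the following theorem of Li, Long and Srinivasan [11]. For a $[0,1]$-valued class of pseudo-dimension $p$, take at least $C\nu^{-1}(p\log(1/\nu)+\log n)$ independent samples. Then, with probability at least $1-1/n$, the mean $\mu$ and empirical mean $\hat\mu$ of every function in the class satisfy $|\mu-\hat\mu|\le(\mu+\hat\mu+\nu)/4$.

In our setting this gives $\hat\mu\ge2\nu/5$. Theorem 5.1 shows that $\log(1/\nu)\le C\log n$, so the stated sample size suffices. By homogeneity,
$$\tfrac25N\nu\,W\le\|\beta(X)-\beta(Y)\|_1\le NW$$
for all $X$ and $Y$. $\square$

## 7. Conclusion and future work

We have determined the distortion exponent of the sliced 1-Wasserstein distance in each dimension, uniformly over all dimensions, and on persistence diagrams. Three questions remain.

First, is $\kappa_d(n)=O(n^{1-1/d})$? Our bounds agree only up to a subpolynomial factor. That factor arises because the remainder in Proposition 3.1 has a polylogarithmic Lipschitz constant, which is paid at every step of the recursion. Removing it would give the exact order in the plane.

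Second, does the same exponent hold for measures with $n$ atoms and arbitrary weights? We use equal weights in (2) to start and stop the recursion, and to discard the error $f_3$. With arbitrary weights, many more scales can contribute to the transport cost.

Finally, what is the exponent for the sliced $p$-Wasserstein distance in fixed dimension when $1<p<2$? For $p>1$, points common to both clouds can lower the transport cost. The distances then depend on more than $D$, and the linear duality used here no longer applies directly.
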